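# A sharp two-term error bound for likelihood-informed subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood-informed subspace (LIS) method replaces a likelihood by a function of a few linear features, selected from the Gram matrix $H_1$ of the log-likelihood gradient. Cui and Tong bounded the resulting Hellinger error by the mean square of the discarded gradient. We prove a stronger bound, in which large values of the gradient are charged linearly. It holds under an isoperimetric condition on the reference density and can be smaller by an arbitrary factor. For a Gaussian reference, both of its constants are optimal. We then treat the subspace computed from $m$ posterior samples. If $H_1$ has eigenvalues $\lambda_j$ and $d_r$ directions are kept, the expected squared Hellinger error is at most of order
$$\sum_{j>d_r}\lambda_j+\sum_{j}\min\Big\{\lambda_j,\sqrt{\lambda_j/m}\Big\}.$$
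This needs no eigenvalue gap and no moment of the gradient beyond the second. For a Gaussian reference and every spectrum with $\lambda_2\ge1$, this rate, capped at one, is minimax optimal in high dimension up to universal constants.

## 1 Introduction

Bayesian inverse problems lead to target densities on $\mathbb R^d$ of the form
$$\pi(x)=\frac1Z f(x)\mu(x),\qquad Z=\int f(x)\mu(x)\,dx,$$
with a tractable reference density $\mu$ and a likelihood $f$. We take $f$ to be positive and $C^1$. When the data inform only a few directions, sampling can be confined to a subspace of dimension $d_r\ll d$. This paper concerns the error made in doing so, measured by the Hellinger distance $D_H(\pi,\varphi)^2=\frac12\int(\sqrt\pi-\sqrt\varphi)^2dx$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $c_0=1/\phi(0)=2.506\ldots$

### 1.1 Subspaces from gradients

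Let $\mathcal X_r$ be a subspace, let $P_r$ and $P_\perp$ be the orthogonal projectors onto it and its complement, and put $x_r=P_rx$, $x_\perp=P_\perp x$. Define
$$\xi=\nabla\log f,\qquad H_1=\mathbb E_\pi[\xi\xi^\top],\qquad \mathcal R(\mathcal X_r,H)=\operatorname{tr}(P_\perp HP_\perp).$$
Gradient-based LIS [20, 7] minimizes the residual $\mathcal R(\mathcal X_r,H_1)=\mathbb E_\pi\|P_\perp\xi\|^2$ by taking the $d_r$ leading eigenvectors of $H_1$. In practice $H_1$ is replaced by an average $\widehat H_1$ over $m$ samples.

### 1.2 Approximation of the target by marginalization

Put $g=\sqrt f$, and let $\bar f(x_r)$ and $\bar g(x_r)$ be the means of $f$ and $g$ under $\mu(x_\perp|x_r)$. As in [7], the approximate targets are
$$\varphi_f\propto\bar f(x_r)\mu(x),\qquad \varphi_g\propto\bar g(x_r)^2\mu(x).$$
Replacing these means by averages $\bar f^M,\bar g^M$ over $M$ independent conditional samples gives $\varphi_f^M,\varphi_g^M$. A hat indicates that an estimated subspace is used.

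### 1.3 Related work and main contributions

Suppose that the conditionals of $\mu$ satisfy a Poincaré inequality with constant $\kappa$. The main theorem of Cui and Tong [7, Theorem 2.4] states that
$$D_H(\pi,\varphi_s)\le\tfrac12\sqrt{\kappa\,\mathcal R(\mathcal X_r,H_1)},\qquad s\in\{f,g\}.\tag{1}$$
Li, Marzouk and Zahm [13] sharpened this for $\varphi_g$ to
$$D_H(\pi,\varphi_g)^2\le1-\sqrt{\big(1-\tfrac\kappa4\mathcal R(\mathcal X_r,H_1)\big)_+}.\tag{2}$$
For Gaussian references, Li et al. [12] obtained further refinements from dimensional functional inequalities.

All of these bounds use the mean square of the gradient. A steep step in $f$ makes that quantity large even if the step hardly changes the posterior, and a sample is unlikely to land on such a step. Guarantees for the estimated subspace have therefore required more than $H_1$. They use sub-Gaussian or bounded gradients [20, 10], or fourth moments [7, 6]. The same is true of oracle inequalities for principal component analysis such as [19]. In particular, [7, Theorem 4.2] adds $2\sqrt{d_rV/m}$ to the residual, where $V$ is the one-sample variance of $\widehat H_1$ in the Frobenius norm.

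Our contributions are as follows.

1. **Accuracy of $\varphi_f$ and $\varphi_g$.** Section 2 replaces $\frac12\sqrt{\kappa\mathcal R}$ in (1) and (2) by a quantity $\mathcal K$ that is never larger and is finite whenever $\xi$ is integrable. The gain can be an arbitrary factor, even after each bound is optimized over the subspace.
2. **Monte Carlo error of the marginalization.** Section 3 shows that $\varphi_f^M$ and $\varphi_g^M$ obey the bound $\sqrt2\,\mathcal K$ for every $M\ge1$.
3. **Monte Carlo error of the Gram matrix.** Section 4 proves (1), with the same constant, for the subspace computed from $\widehat H_1$. The additional term depends on $f$ only through the spectrum of $H_1$ when the samples come from $\pi$.
4. **Optimality.** Section 5 proves a matching lower bound for all estimators that use the same samples.

Our hypothesis is isoperimetric, so it is stronger than a bare Poincaré inequality. It covers the class of references in [7, Proposition 2.2] and [13, Proposition 3.4], with the better of their two constants. Up to a universal factor in $\kappa$, it also covers every log-concave reference that satisfies the hypothesis of [7]. Remark 2.5 explains why a strengthening is needed. Longer proofs are in the appendices.

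## 2 Two-term bounds for the approximate target densities

For a probability measure $\nu$, let $\nu^+(A)=\liminf_{\epsilon\downarrow0}(\nu(A^\epsilon)-\nu(A))/\epsilon$, where $A^\epsilon$ is the $\epsilon$-neighbourhood of $A$.

**Assumption 2.1.** One of the following holds.

- (a) $\mu\propto\exp(-U_0-U_1)$, where $\nabla^2U_0\succeq cI$ with $c>0$ and $\exp(\sup U_1-\inf U_1)\le B$. We then set $\kappa=B/c$ and $\chi=c_0B/(4\sqrt c)$.
- (b) For the subspaces under consideration, each conditional $\nu=\mu(\cdot|x_r)$ satisfies Cheeger's inequality $\nu(A)(1-\nu(A))\le\chi\,\nu^+(A)$ for all Borel sets $A$. We then set $\kappa=4\chi^2$.

The standard Gaussian satisfies (a) with $\kappa=1$ and $\chi=c_0/4$. If $\mu$ is log-concave and its conditionals have Poincaré constant at most $\kappa_0$, the Buser–Ledoux inequality [11, 16] gives (b) with $\chi\le C\sqrt{\kappa_0}$ for a universal $C$.

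For a measurable function $s\ge0$, define
$$K[s]=\inf\Big\{\tfrac12\sqrt{\kappa\,\mathbb E_\pi u^2}+\sqrt{\chi\,\mathbb E_\pi v}\ :\ u,v\ge0,\ s\le u+v\Big\},\qquad \mathcal K(\mathcal X_r)=K\big[\|P_\perp\xi\|\big].$$
This is a variant of the $K$-functional of interpolation theory. It is monotone and subadditive in $s$. Since $(a+b)^2=\inf_{0<\eta<1}\{a^2/(1-\eta)+b^2/\eta\}$ for $a,b\ge0$, we have
$$K[s]^2=\inf_{0<\eta<1}\mathbb E_\pi\psi_\eta(s),\qquad \psi_\eta(s)=\min_{0\le u\le s}\Big\{\frac{\kappa u^2}{4(1-\eta)}+\frac{\chi(s-u)}\eta\Big\}.\tag{3}$$
The function $\psi_\eta$ is a Huber loss [9]. It is at most $\kappa s^2/(4(1-\eta))$, and it is Lipschitz with constant $\chi/\eta$.

The Hellinger errors are governed by the normalized conditional variance
$$\mathcal V(\mathcal X_r)=\frac1Z\|g-\bar g\|_{L^2(\mu)}^2\in[0,1],$$
which decreases when $\mathcal X_r$ is enlarged. The following facts are essentially [7, Proposition 2.3] and [13, Theorem 2.1].

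**Proposition 2.2.** *Let $\varphi\propto h(x_r)^2\mu(x)$ be a density, with $h\ge0$. Then:*

1. *$D_H(\pi,\varphi)^2\ge D_H(\pi,\varphi_g)^2=1-\sqrt{1-\mathcal V}\ge\mathcal V/2$.*
2. *$D_H(\pi,\varphi)^2\le Z^{-1}\|g-h\|^2_{L^2(\mu)}$.*
3. *$D_H(\pi,\varphi_f)^2\le\mathcal V$.*

*Proof.* See Appendix B.1. ∎

**Theorem 2.3.** *Under Assumption 2.1, every subspace $\mathcal X_r$ satisfies*
$$\mathcal V(\mathcal X_r)\le\mathcal K(\mathcal X_r)^2\le\min\Big\{\frac\kappa4\mathcal R(\mathcal X_r,H_1),\ \chi\,\mathbb E_\pi\|P_\perp\xi\|\Big\}.\tag{4}$$
*Consequently,*
$$D_H(\pi,\varphi_f)\le\mathcal K(\mathcal X_r),\qquad D_H(\pi,\varphi_g)^2\le1-\sqrt{(1-\mathcal K(\mathcal X_r)^2)_+}.$$

*Proof.* See Appendix B.2. ∎

The choice $v=0$ recovers (1) and (2) exactly. The difficulty with a general choice is that a splitting of the gradient need not come from a splitting of the function. The proof uses isoperimetry to turn it into a splitting of the levels of $g$.

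**Proposition 2.4.** *Let $\mu=\mathcal N(0,I_2)$ and $d_r=1$.*

1. *The inequality $\mathcal V\le\mathcal K^2$ fails for some $f$ if either $\kappa=1$ or $\chi=c_0/4$ is decreased, however large the other constant is made.*
2. *For each $\delta\in(0,1)$ there is a smooth likelihood for which every line has $\mathcal R(\mathcal X_r,H_1)\ge\frac12$ and the leading eigenline of $H_1$ has $\mathcal V=1-\sqrt{8/9}$, while another line has $\mathcal K^2\le\delta/2$.*

*Proof.* See Appendix B.3. ∎

In the example of claim 2, the dimensional Kullback–Leibler majorant of [12] also stays above $0.09$ on every line (Appendix B.3). We do not claim that $\mathcal K$ improves on the Gaussian bounds of [12] for every likelihood.

**Remark 2.5.** A Poincaré inequality alone cannot give (4) with $\chi$ depending only on $\kappa$. Take $d=1$, $\mathcal X_r=\{0\}$ and a continuous $\mu$, and let $f$ tend to the indicator of $(0,\infty)$. Then (4) gives $p(1-p)\le\chi\mu(0)$, where $p=\int_0^\infty\mu$. Now let $\mu$ be proportional to $\phi$ times an even continuous factor with values in $[\epsilon,1]$, equal to $\epsilon$ at $0$ and to $1$ outside $[-\epsilon,\epsilon]$. By Muckenhoupt's criterion [17], the Poincaré constant stays bounded as $\epsilon\to0$. But $\chi$ must be at least of order $1/\epsilon$.

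## 3 Monte Carlo error of the marginalization

Let $\mathbb E_M$ denote expectation over the conditional samples.

**Theorem 3.1.** *Under Assumption 2.1, for every $M\ge1$,*
$$\mathbb E_MD_H(\pi,\varphi_g^M)^2\le\Big(1+\frac1M\Big)\mathcal K(\mathcal X_r)^2,\qquad \mathbb E_MD_H(\pi,\varphi_f^M)^2\le2\,\mathcal K(\mathcal X_r)^2.$$

*Proof.* All norms are in $L^2(\mu)$. Orthogonality gives $\mathbb E_M\|g-\bar g^M\|^2=(1+1/M)Z\mathcal V$. When both averages use the same samples, $(\bar f^M)^{1/2}\ge\bar g^M$. Hence
$$\mathbb E_M\|g-(\bar f^M)^{1/2}\|^2=2Z-2\,\mathbb E_M\langle\bar g,(\bar f^M)^{1/2}\rangle\le2Z-2\|\bar g\|^2=2Z\mathcal V.$$
Apply claim 2 of Proposition 2.2 and (4). ∎

The total error thus involves neither $\sup f/\bar f$ nor the ratio of normalizing constants that appear in [7, Theorem 3.1].

## 4 Subspaces from the sampled Gram matrix

Assume that $H_1$ is finite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $X^1,\dots,X^m$ be independent samples from a density $\nu$ with $\pi\le W\nu$. Posterior samples have $W=1$. With $w_i=\pi(X^i)/\nu(X^i)$, set
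$$\widehat H_1=\frac1m\sum_{i=1}^mw_i\,\xi(X^i)\xi(X^i)^\top,\qquad \Delta_m=\sum_{j=1}^d\min\Big\{\kappa\lambda_j,\ c_0\chi\sqrt{W\lambda_j/m}\Big\}.$$
Because the loss in (3) is Lipschitz, second moments control its sample mean uniformly over subspaces.

**Lemma 4.1.** *Let $z:\mathbb R^d\to\mathbb R^d$ have finite $\Sigma=\mathbb E_\pi[zz^\top]$, and let $\psi$ be $L$-Lipschitz with $\psi(0)=0$. With the supremum over matrices of operator norm at most one,*
$$\mathbb E\sup_{\|A\|\le1}\Big\{\mathbb E_\pi\psi(\|Az\|)-\frac1m\sum_{i=1}^mw_i\psi(\|Az(X^i)\|)\Big\}\le c_0L\sqrt{W/m}\ \operatorname{tr}\Sigma^{1/2}.$$

*Proof.* See Appendix C. ∎

**Theorem 4.2.** *Under Assumption 2.1, any subspace $\widehat{\mathcal X}_r$ chosen measurably from the sample satisfies*
$$\sqrt{\mathbb E\,\mathcal K(\widehat{\mathcal X}_r)^2}\le\frac12\sqrt{\kappa\,\mathbb E\,\mathcal R(\widehat{\mathcal X}_r,\widehat H_1)}+\sqrt{2\Delta_m}.$$
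*Its dimension may also depend on the sample.*

*Proof.* Let $Q$ project onto those eigenvectors of $H_1$ for which the minimum in $\Delta_m$ is attained by the second entry. Write $\Delta_m=\Delta'+\Delta''$, where
$$\Delta'=c_0\chi\sqrt{W/m}\,\operatorname{tr}\big[(QH_1Q)^{1/2}\big],\qquad\Delta''=\kappa\,\mathbb E_\pi\|\xi-Q\xi\|^2.$$
Put $z=Q\xi$. Monotonicity and subadditivity of $K$ give
$$\mathcal K(\widehat{\mathcal X}_r)\le K[\|\widehat P_\perp z\|]+\tfrac12\sqrt{\Delta''}.$$
Let $R'=\mathbb E\big[\frac1m\sum_iw_i\|\widehat P_\perp z(X^i)\|^2\big]$. For each fixed $\eta$, (3) and Lemma 4.1 give
$$\mathbb E\,K[\|\widehat P_\perp z\|]^2\le\frac{\kappa R'}{4(1-\eta)}+\frac{\Delta'}\eta.$$
The infimum of the right side over $\eta$ is $(\frac12\sqrt{\kappa R'}+\sqrt{\Delta'})^2$. Since $\|\widehat P_\perp z\|\le\|\widehat P_\perp\xi\|+\|\xi-Q\xi\|$, Minkowski's inequality gives
$$\sqrt{\kappa R'}\le\sqrt{\kappa\,\mathbb E\,\mathcal R(\widehat{\mathcal X}_r,\widehat H_1)}+\sqrt{\Delta''}.$$
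Combine these bounds and use $\sqrt{\Delta'}+\sqrt{\Delta''}\le\sqrt{2\Delta_m}$. ∎

**Corollary 4.3.** *Under Assumption 2.1, let $\widehat{\mathcal X}_r$ be spanned by $d_r$ leading eigenvectors of $\widehat H_1$. For $s\in\{f,g\}$,*
$$\sqrt{\mathbb E\,D_H(\pi,\hat\varphi_s)^2}\le\frac12\sqrt{\kappa\sum_{j>d_r}\lambda_j}+\sqrt{2\Delta_m}.\tag{5}$$
*For $\hat\varphi_g^M$ and $\hat\varphi_f^M$, the right side is multiplied by $\sqrt{1+1/M}$ and $\sqrt2$, respectively.*

*Proof.* Let $\mathcal X_r$ be a leading eigenspace of $H_1$. Then $\mathcal R(\widehat{\mathcal X}_r,\widehat H_1)\le\mathcal R(\mathcal X_r,\widehat H_1)$, and the latter has mean $\sum_{j>d_r}\lambda_j$. Apply Theorems 2.3, 3.1 and 4.2. ∎

**Remark 4.4.** Bound (5) cannot be reached through (1) or (2). Let $\mu$ be standard Gaussian, let $e$ be an unknown unit vector, and take $f=1+\sqrt\epsilon\,\sigma(e^\top x/\epsilon)$, where $\sigma$ is a smooth step that is constant on each side of $[-1,1]$. As $\epsilon\to0$, $\lambda_1$ tends to a positive constant, while $\widehat H_1=0$ with probability tending to one. So for every $m$, the residual $\mathcal R(\widehat{\mathcal X}_r,H_1)$ can remain of order one although $H_1$ has rank one.

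## 5 Dimension independent lower bounds

Let $\mu=\mathcal N(0,I_d)$, and fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. Let $\mathcal F_d$ consist of the positive smooth likelihoods with $Z=1$ and $\lambda_j(H_1)\le\lambda_j$ for all $j\le d$.

An estimator receives $(X^i,f(X^i),\xi(X^i))_{i\le m}$, with independent $X^i\sim\pi$, and returns a subspace of dimension at most $d_r$. It may be randomized. Define
$$\mathfrak R_d=\inf_{\text{estimators}}\ \sup_{f\in\mathcal F_d}\mathbb E\,D_H(\pi,\hat\varphi_g)^2.$$
By Proposition 2.2, a lower bound on $\mathfrak R_d$ applies to every surrogate likelihood on the returned subspace.

**Theorem 5.1.** *There is a universal $c>0$ with the following property. Suppose that $\lambda_2\ge1$ and $m,d_r\ge1$, and put*
$$\varepsilon=\min\Big\{1,\ \sum_{j>d_r}\lambda_j+\sum_{j\ge1}\min\big\{\lambda_j,\sqrt{\lambda_j/m}\big\}\Big\}.$$
*Then*
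$$c\,\varepsilon\le\liminf_{d\to\infty}\mathfrak R_d\le\sup_d\mathfrak R_d\le7\varepsilon.$$
*The upper bound is attained by the leading eigenspace of $\widehat H_1$.*

*Proof.* See Appendix D. ∎

**Corollary 5.2.** *Let $\lambda_j=(2/j)^\alpha$ with $\alpha>1$, and let $m,d_r\ge2$. Up to constants depending on $\alpha$, the high-dimensional minimax risk and the sample size needed to reach the truncation error $d_r^{1-\alpha}$ are as follows.*

| decay | minimax risk | necessary and sufficient $m$ |
|---|---|---|
| $1<\alpha<2$ | $d_r^{1-\alpha}+m^{-(\alpha-1)/\alpha}$ | $d_r^{\alpha}$ |
| $\alpha=2$ | $d_r^{-1}+m^{-1/2}\log m$ | $d_r^2\log^2d_r$ |
| $\alpha>2$ | $d_r^{1-\alpha}+m^{-1/2}$ | $d_r^{2\alpha-2}$ |

*Proof.* Split the second sum in $\varepsilon$ at $j=2m^{1/\alpha}$. ∎

To certify the same accuracy, [7, Theorem 4.2] needs $m$ of order $Vd_r^{2\alpha-1}$. This is a higher power of $d_r$ in all three cases, and the spectrum gives no bound on $V$.

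## 6 Conclusion

Under an isoperimetric condition on the reference, the Hellinger error of LIS is controlled by a Huber loss of the discarded gradient. This strengthens (1) and (2) without changing their constants. It also shows that the usual sample-based LIS is minimax optimal when only the spectrum of $H_1$ is known.

The sampling results assume independent draws, so Markov chain samples are not covered. The lower bound does not apply to methods that evaluate gradients at adaptively chosen points.

## Appendix A. Useful lemmas

Put $I_\gamma=\phi\circ\Phi^{-1}$, so that $I_\gamma''=-1/I_\gamma$. We use three published results.

- **Gaussian isoperimetry** [1]. If $\nu\propto e^{-U_0}$ with $\nabla^2U_0\succeq cI$, then $\nu^+(A)\ge\sqrt c\,I_\gamma(\nu(A))$ for all Borel sets $A$.
- **Co-area inequality** [3]. If $h$ is Lipschitz on balls, then $\int\|\nabla h\|\,d\nu\ge\int\nu^+(\{h>t\})\,dt$.
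- **Contraction** [15, Lemma 5]. Let $\epsilon_i$ be independent uniform signs. If $|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $h$,
$$\mathbb E\sup_\theta\Big\{h(\theta)+\sum_i\epsilon_ia_i(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{h(\theta)+\sum_i\epsilon_ib_i(\theta)\Big\}.$$

In the next two lemmas, the triple $(I,\kappa,\chi)$ is given by one of
$$I=I_\gamma/\sqrt\kappa,\quad\chi=c_0\sqrt\kappa/4;\qquad\text{or}\qquad I(p)=p(1-p)/\chi,\quad\kappa=4\chi^2.$$
Both profiles are symmetric about $1/2$. The first lemma is classical.

**Lemma A.1.** *We have $p(1-p)\le\chi I(p)$ on $[0,1]$, and $\int_0^1G^2/I^2\le\kappa\int_0^1G'^2$ for all $G\in H_0^1(0,1)$.*

*Proof.* The first claim needs proof only in the Gaussian case. The function $D(p)=I_\gamma(p)-4\phi(0)p(1-p)$ satisfies $D(0)=D(\frac12)=D'(\frac12)=0$. On $(0,\frac12]$, the function $D''=8\phi(0)-1/I_\gamma$ increases from $-\infty$ to a positive value. So $D$ is first concave and then convex. It is nonnegative on the convex part by tangency at $\frac12$, and hence also on the concave part.

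For the second claim, take $y=I_\gamma$ in the first case and $y=\sqrt{p(1-p)}$ in the second. In both cases $-y''/y=1/(\kappa I^2)$. For $G\in C_c^1(0,1)$, integration by parts gives
$$0\le\int(G'-Gy'/y)^2=\int G'^2-\frac1\kappa\int G^2/I^2.$$
Density and Fatou's lemma extend this to $H_0^1(0,1)$. ∎

The next lemma is the main step. The use of level sets goes back to Cheeger [5] and Maz'ya [14], and was developed for probability measures by Bobkov and Houdré [2, 3]. What we add is the splitting into two terms of different homogeneity without loss in either constant.

**Lemma A.2.** *Suppose that $\nu^+(A)\ge I(\nu(A))$ for all Borel sets $A$. Let $g\in L^2(\nu)$ be positive and $C^1$, and let $\|\nabla g\|\le a+b$ with measurable $a,b\ge0$. Then*
$$\sqrt{\operatorname{var}_\nu g}\le\sqrt{\kappa\,\mathbb E_\nu a^2}+\sqrt{2\chi\,\mathbb E_\nu[gb]}.$$

*Proof.* Assume that the right side is finite, and let $F(t)=\nu(g\le t)$. Let $\tau_a$ and $\tau_b$ be the images of $a\,d\nu$ and $b\,d\nu$ under $g$. They are locally finite measures on $(0,\infty)$.

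For continuous $\theta\ge0$ with compact support in $(0,\infty)$, apply the co-area inequality to $h=\int_0^g\theta$. After a change of variable, we obtain
$$\int\theta(t)I(F(t))\,dt\le\mathbb E_\nu[\theta(g)\|\nabla g\|]\le\int\theta\,d(\tau_a+\tau_b).$$
Thus $I(F)\,dt\le\tau_a+\tau_b$ as measures. Let $\alpha:(0,\infty)\to[0,1]$ be a Borel version of $d\tau_a/d(\tau_a+\tau_b)$, and let $\beta=1-\alpha$. Then
$$\alpha I(F)\,dt\le\tau_a,\qquad\beta I(F)\,dt\le\tau_b.\tag{6}$$
Write $g=g_1+g_2$, with $g_1=\int_0^g\alpha$ and $g_2=\int_0^g\beta$. Both lie between $0$ and $g$.

*The second part.* For $s<t$, the covariance of $1_{g>s}$ and $1_{g>t}$ is $F(s)(1-F(t))$. By Lemma A.1 and (6),
$$\operatorname{var}g_2=2\iint_{0<s<t}\beta(s)\beta(t)F(s)(1-F(t))\,ds\,dt\le2\int t\,\beta(t)F(t)(1-F(t))\,dt\le2\chi\int t\,d\tau_b.$$
The last integral equals $\mathbb E_\nu[gb]$.

*The first part.* Let $q$ be the quantile function of $g$, and put
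$$G(p)=\int_p^1\Big(\int_0^{q(s)}\alpha-\mathbb E_\nu g_1\Big)ds.$$
Then $G\in H_0^1(0,1)$, $\int G'^2=\operatorname{var}g_1$, and $G(F(t))=\operatorname{cov}(g_1,1_{g>t})\ge0$.

Set $\theta(t)=G(F(t))/I(F(t))$ at continuity points of $F$ with $0<F(t)<1$, and $\theta(t)=0$ elsewhere. The discontinuities of $F$ are countable, so (6) gives
$$\operatorname{var}g_1=\int\alpha\,G(F)\,dt=\int\theta\,\alpha I(F)\,dt\le\mathbb E_\nu[\theta(g)a].$$
Whenever $q(p)$ is a continuity point, $F(q(p))=p$. Therefore, by Lemma A.1,
$$\mathbb E_\nu\theta(g)^2=\int_0^1\theta(q(p))^2dp\le\int_0^1G^2/I^2\le\kappa\operatorname{var}g_1.$$
The Cauchy–Schwarz inequality now gives $\operatorname{var}g_1\le\kappa\,\mathbb E_\nu a^2$. The triangle inequality for standard deviations completes the proof. ∎

## Appendix B. Proofs in Section 2

### B.1 Proof of Proposition 2.2

Let $\vartheta$ be the angle between $g$ and $h$ in $L^2(\mu)$. Then $\cos\vartheta\ge0$ and $D_H(\pi,\varphi)^2=1-\cos\vartheta$. The angle is smallest for the orthogonal projection $h=\bar g$, where $\sin^2\vartheta=\mathcal V$. This proves claim 1.

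Claim 2 follows from $1-\cos\vartheta\le\sin^2\vartheta\le\|g-h\|^2/Z$. For claim 3, $\bar f^{1/2}\ge\bar g$ gives
$$D_H(\pi,\varphi_f)^2=1-Z^{-1}\langle\bar g,\bar f^{1/2}\rangle\le1-Z^{-1}\|\bar g\|^2=\mathcal V.\qquad∎$$

### B.2 Proof of Theorem 2.3

We first check that the conclusion of Lemma A.2 holds for $\nu=\mu(\cdot|x_r)$. In case (b) this is the lemma itself.

In case (a), let $\nu_0\propto e^{-U_0}$ on the same affine subspace. By Gaussian isoperimetry, the lemma applies to $\nu_0$ with constants $1/c$ and $c_0/(4\sqrt c)$. We transfer it to $\nu$ by the Holley–Stroock argument [8]. For some $b_0>0$ we have $b_0\le d\nu/d\nu_0\le Bb_0$. Hence $\operatorname{var}_\nu g\le Bb_0\operatorname{var}_{\nu_0}g$, and $\mathbb E_{\nu_0}h\le b_0^{-1}\mathbb E_\nu h$ for $h\ge0$. Both constants are therefore multiplied by $B$.

Now let $\|P_\perp\xi\|\le u+v$. Since $P_\perp\nabla g=\frac12gP_\perp\xi$, we may take $a=gu/2$ and $b=gv/2$. This gives
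$$\sqrt{\operatorname{var}_\mu[g\,|\,x_r]}\le\tfrac12\sqrt{\kappa\,\mathbb E_\mu[fu^2|x_r]}+\sqrt{\chi\,\mathbb E_\mu[fv|x_r]}.$$
Take $L^2(\mu)$ norms, divide by $\sqrt Z$ and minimize over $u,v$. The result is $\sqrt{\mathcal V}\le\mathcal K$.

The second inequality in (4) comes from the choices $v=0$ and $u=0$. The Hellinger bounds follow from Proposition 2.2. ∎

### B.3 Proof of Proposition 2.4

For $f=e^{ax_1}$ and $\mathcal X_r=\operatorname{span}(e_2)$, we have $\mathcal V=1-e^{-a^2/4}$ and $\mathcal R=a^2$. Letting $a\to0$ shows that $\kappa$ cannot be decreased.

Next, for $0<\delta\le1$, let
$$f=f_1(x_1)e^{-x_2^2/2},\qquad f_1(t)=1+\delta\big(2\Phi(t/\epsilon)-1\big).$$
For $\mathcal X_r=\operatorname{span}(e_2)$,
$$\chi\,\mathbb E_\pi\|P_\perp\xi\|=\frac{c_0}4\int f_1'\phi=\frac\delta{2\sqrt{1+\epsilon^2}}.$$
If $\delta=1$ and $\epsilon\to0$, then $\mathcal V\to\frac12$. So $\chi$ cannot be decreased either.

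For any $\delta$, this line has $\mathcal K^2\le\delta/2$. Also $H_1=\operatorname{diag}(\ell,\frac12)$, where $\ell\ge\frac12\int f_1'^2\phi\to\infty$ as $\epsilon\to0$. Choose $\epsilon$ so that $\ell\ge1$. Then every line has $\mathcal R\ge\frac12$. The leading eigenline is $\operatorname{span}(e_1)$, and a Gaussian integral gives $\mathcal V=1-\sqrt{8/9}$ there. ∎

For a line with unit normal $e$, the majorant of [12] is
$$\tfrac12\big\{e^\top Se-1+\log e^\top(H_1+2I-S)e\big\},\qquad S=\mathbb E_\pi[XX^\top].$$
In the example, $S=\operatorname{diag}(1,\frac12)$ and $H_1+2I-S\succeq2I$. The majorant is therefore at least $\frac12(\log2-\frac12)>0.09$.

## Appendix C. Proof of Lemma 4.1

Put $y_i=w_iz(X^i)$. Symmetrization [4] followed by contraction bounds the left side by
$$\frac{2L}m\,\mathbb E\sup_{\|A\|\le1}\sum_i\epsilon_i\|Ay_i\|.$$
For a standard Gaussian vector $N$, we have $\|Ay\|=\frac{c_0}2\mathbb E_N|\langle A^\top N,y\rangle|$. For any $T\succ0$, we also have $\mathbb E_N[N^\top ATA^\top N]\le\operatorname{tr}T$. Hence, simultaneously for all $A$,
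$$\sum_i\epsilon_i\|Ay_i\|\le\frac{c_0}2\Big(\operatorname{tr}T+\sup_{a\in\mathbb R^d}\Big\{\sum_i\epsilon_i|\langle a,y_i\rangle|-a^\top Ta\Big\}\Big).$$
A second contraction removes the absolute values in expectation. The remaining supremum equals $\frac14\|T^{-1/2}\sum_i\epsilon_iy_i\|^2$. Since $\mathbb E[y_iy_i^\top]\preceq W\Sigma$, its mean is at most $\frac{mW}4\operatorname{tr}(T^{-1}\Sigma)$.

The left side of the lemma is thus at most
$$\frac{c_0L}m\Big(\operatorname{tr}T+\frac{mW}4\operatorname{tr}(T^{-1}\Sigma)\Big).$$
Take $T=\frac12\sqrt{mW}\,\Sigma^{1/2}+tI$ and let $t\downarrow0$. ∎

## Appendix D. Proof of Theorem 5.1

Put $\omega(t)=\min\{t,\sqrt{t/m}\}$. By (5), the risk is at most $\frac12\sum_{j>d_r}\lambda_j+c_0^2\sum_j\omega(\lambda_j)$. It is also at most one. Since $c_0^2<7$, the upper bound follows.

For the lower bound, $c$ and $C$ denote positive universal constants, and $\gamma$ denotes the standard Gaussian measure in any dimension. For a smooth $F>0$ on $\mathbb R^n$ with $\int F\,d\gamma=1$, write $\mathcal V_F(S)$ and $H(F)$ for the corresponding $\mathcal V$ and $H_1$.

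Call $F$ *admissible* if $H(F)\preceq\operatorname{diag}(\lambda_{j_1},\dots,\lambda_{j_n})$ for distinct indices $j_k$. We then say that coordinate $k$ is charged to $j_k$. Admissibility implies $\lambda_j(H(F))\le\lambda_j$ for all $j\le n$. Put $\mathfrak R=\liminf_d\mathfrak R_d$.

### D.1 Reduction to the span of the gradients

Let $F$ be admissible, and let $S$ be the span of $\nabla F(z^1),\dots,\nabla F(z^m)$ for independent $z^i\sim F\gamma$. We claim that
$$\mathfrak R\ge\tfrac12\mathbb E\,\mathcal V_F(S).\tag{7}$$
We hide $F$ by a random rotation, a standard device in oracle complexity [18].

Let $O$ be a uniformly distributed $d\times n$ matrix with orthonormal columns. Then $f(x)=F(O^\top x)$ lies in $\mathcal F_d$. The samples can be written as $X^i=Oz^i+(I-OO^\top)N^i$, where the $N^i$ are standard Gaussian and $O$, the $z^i$ and the $N^i$ are independent. Let $L$ be the span of all the $X^i$ and $\xi(X^i)$.

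The joint law of $O$ and the data is invariant under simultaneous orthogonal transformations. So, given the data, the law of $O$ is invariant under orthogonal maps that fix $L$ pointwise. Let $L'$ be the orthogonal complement of $L$ in $L+\widehat{\mathcal X}_r$. For any estimator it follows that
$$\mathbb E\|P_{L'}O\|_F^2\le\frac{nd_r}{d-2m}.$$

Moreover, $L$ is the orthogonal sum of $OS$ and the column space $L_0$ of the matrix $Y$ with columns $OP_{S^\perp}z^i+(I-OO^\top)N^i$. As $d\to\infty$, $Y^\top Y/d\to I_m$ in probability, while the law of $O^\top Y$ does not depend on $d$. Thus $O^\top P_{L_0}O\to0$ in probability. Together with the previous display, this shows that $\Gamma=O^\top P_{L+\widehat{\mathcal X}_r}O$ satisfies $\Gamma-P_S\to0$ in probability, uniformly over estimators.

Finally, $1-\mathcal V_f(L+\widehat{\mathcal X}_r)$ equals $\mathbb E\sqrt{F(z)F(z')}$ for jointly Gaussian standard vectors $z,z'$ with cross-covariance $\Gamma$. This is a continuous function of $\Gamma$ on the compact set $0\preceq\Gamma\preceq I$, as one sees by approximating $\sqrt F$ by polynomials in $L^2(\gamma)$. At $\Gamma=P_S$ it equals $1-\mathcal V_F(S)$. Since $\mathcal V_f(\widehat{\mathcal X}_r)\ge\mathcal V_f(L+\widehat{\mathcal X}_r)$, claim 1 of Proposition 2.2 gives (7).

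### D.2 The truncation term

Given $\theta_1\ge\dots\ge\theta_n\ge0$, choose $a_j\ge0$ with $a_j^2/(1+a_j)=\theta_j$. The likelihood $F\propto\exp(-\frac12\sum_ja_jz_j^2)$ has $H(F)=\operatorname{diag}(\theta_j)$.

Let $\dim S=k$. Under $F\gamma$, the conditional law of $P_{S^\perp}z$ given $P_Sz$ is Gaussian. By interlacing, its precision matrix has eigenvalues $1+a_j'$ with $a_j'\ge a_{j+k}$. Whatever its mean, its squared Hellinger affinity with $\gamma$ is at most
$$\prod_j\frac{2\sqrt{1+a_j'}}{2+a_j'}\le\prod_{j>k}(1+\theta_j/4)^{-1/2}.$$
The mean of this squared affinity under $F\gamma$ is $1-\mathcal V_F(S)$. Therefore
$$\mathcal V_F(S)\ge1-\Big(1+\frac14\sum_{j>k}\theta_j\Big)^{-1/2}\ge\frac1{10}\min\Big\{1,\sum_{j>k}\theta_j\Big\}.\tag{8}$$
Taking $n=d$ and $\theta_j=\lambda_j$ yields
$$\mathfrak R\ge c\min\Big\{1,\sum_{j>d_r}\lambda_j\Big\}.\tag{9}$$

### D.3 Localization to a set of small probability

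Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $0<p\le\frac12$, add a coordinate $t$ and define
$$\beta(t)=\tfrac12\zeta(\Phi(t)/p)^2,\qquad F^{(p)}(t,z)=1-\beta(t)+\beta(t)F(z).$$
Under $F^{(p)}\gamma$, the coordinate $t$ is standard normal.

Since $F^{(p)}\ge\beta F$, the $z$-block of $H(F^{(p)})$ is at most $\frac p2H(F)$. Where $\beta>0$, we have $(F-1)^2/F^{(p)}\le(F+1)/\beta$. So the $t$-entry is at most
$$2\int_{\beta>0}\frac{\beta'^2}\beta\,d\gamma\le\frac{CI_\gamma(p)^2}p,$$
which tends to $0$ with $p$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal. Hence, for a universal $p_0\in(0,\frac12]$,
$$H(F^{(p)})\preceq\operatorname{diag}\big(1,\,pH(F)\big)\qquad\text{for }p\le p_0.\tag{10}$$

Let $\bar F=\mathbb E_\gamma[F|P_Sz]$ and $T_F=\|F-\bar F\|_{L^1(\gamma)}$. By Cauchy–Schwarz and claim 3 of Proposition 2.2,
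$$\mathcal V_F(S)\le\|\sqrt F-\sqrt{\bar F}\|_2^2\le T_F\le2\|\sqrt F-\sqrt{\bar F}\|_2\le\sqrt{8\mathcal V_F(S)}.$$
Also $T_{(1+F)/2}=T_F/2$, and $\beta=\frac12$ on a set of measure at least $p/2$. Consequently
$$\mathcal V_{F^{(p)}}(\mathbb R\oplus S)\ge\frac p2\mathcal V_{(1+F)/2}(S)\ge\frac p{64}\mathcal V_F(S)^2.$$

Draw $(t^i,z^i)$ independently from $F^{(p)}\gamma$, and let $S'$ be the span of those $\nabla F(z^i)$ with $\Phi(t^i)<p$. All sampled gradients of $F^{(p)}$ lie in $\mathbb R\oplus S'$. If $F^{(p)}$ is admissible, (7) and Jensen's inequality give
$$\mathfrak R\ge\frac p{128}\big(\mathbb E\,\mathcal V_F(S')\big)^2.\tag{11}$$
Below, $\delta\le p_0/2\le\frac14$ is a sufficiently small universal constant.

### D.4 Small eigenvalues

Let $J$ be a finite nonempty set of indices with $0<\lambda_j<1/m$ and $\rho=\sum_J\lambda_j\le2$. Note that $1\notin J$. Put $p=\delta\rho$, and take the Gaussian likelihood of D.2 with the values $\lambda_j/p$, $j\in J$. By (10), $F^{(p)}$ is admissible, with $t$ charged to the index $1$.

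Since $\mathbb E\dim S'\le mp$, we have $\dim S'\le2mp$ with probability at least $\frac12$. Deleting that many terms from $\rho$ removes at most $2p\le\rho/2$. As $\rho/(2p)\ge1$, (8) gives $\mathcal V_F(S')\ge\frac1{10}$ on this event.

By (11), $\mathfrak R\ge c\rho$. Each term of $\rho$ is at most one, so optimizing over $J$ gives
$$\mathfrak R\ge c\min\Big\{1,\sum_{\lambda_j<1/m}\omega(\lambda_j)\Big\}.\tag{12}$$

### D.5 Large eigenvalues

Put $\theta_j=\min\{\lambda_j,m\}$. Let $J$ be a nonempty set of odd indices $j\ge3$ with $\lambda_j\ge1/m$ and $\sum_J\sqrt{\theta_j/m}\le2$. For integers $b\ge0$, set
$$J_b=\{j\in J:4^b\le m\theta_j<4^{b+1}\},\qquad n_b=|J_b|,\qquad\rho=\sum_b\frac{n_b2^b}m,\qquad q_b=\frac{n_b2^b}{m\rho}.$$
Then $\frac12\sum_J\sqrt{\theta_j/m}\le\rho\le2$. Keep only the blocks with $q_b\ge2^{-b/2}/8$. Their weights $q_b$ sum to a number in $[\frac12,1]$. Put $p=\delta\rho$.

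*Construction.* Let $\Psi_n$ be the distribution function of the norm of a standard Gaussian vector in $\mathbb R^n$. By Stirling's formula, $\Psi_n'\le C$ for all $n$. Fix a smooth odd nondecreasing function $\sigma$ that equals $1$ on $[\frac14,\infty)$. For $y_b,z_b\in\mathbb R^{n_b}$, define
$$\beta_b(y_b)=\zeta\big(\Psi_{n_b}(\|y_b\|)/q_b\big),\qquad \sigma_b(z_b)=\sigma\big(2^b(\Psi_{n_b}(\|z_b\|)-\tfrac12)\big),$$
$$F_b=1+\tfrac12\beta_b\sigma_b,\qquad F=\prod_bF_b.$$
Each $F_b$ is smooth, has mean one and takes values in $[\frac12,\frac32]$.

*Admissibility.* The function $F$ is invariant under separate orthogonal maps of each $y_b$ and each $z_b$. So $H(F)$ is diagonal, and is a multiple of the identity on each of these groups of coordinates.

The function $\beta_b$ is supported on a set of measure at most $q_b$, and $\|\nabla\beta_b\|\le C/q_b$. The gradient of $\sigma_b$ is supported on a set of measure at most $2^{-b-1}$ and has norm at most $C2^b$. The trace of $H(F)$ on $z_b$ is therefore at most $Cq_b2^b$. Its trace on $y_b$ is at most $C/q_b\le64Cq_b2^b$.

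It follows that each diagonal entry of $pH(F)$ in block $b$ is at most
$$\frac{Cpq_b2^b}{n_b}=\frac{C\delta4^b}m\le\frac{4^b}m$$
for small $\delta$. Charge $z_b$ to the indices $j\in J_b$, charge $y_b$ to the indices $j-1$, and charge $t$ to the index $1$. By (10), $F^{(p)}$ is admissible.

*Few gradients are seen.* Let $S_b$ be the span of those $z_b^i$ for which $\Phi(t^i)<p$, $\beta_b(y_b^i)>0$ and $\nabla\sigma_b(z_b^i)\ne0$. Then $S'\subset\bigoplus_b(\mathbb R^{n_b}\oplus S_b)$. The law of $(t^i,y_b^i,z_b^i)$ has density at most $2$ with respect to $\gamma$. Hence
$$\mathbb E\dim S_b\le mp\,q_b2^{-b}=\delta n_b.\tag{13}$$

*The unseen directions cause error.* Write $n=n_b$ and $k=n-\dim S_b$. Under $\gamma$, the function $h=\|P_{S_b^\perp}z\|^2-k$ has variance $2k$ and has conditional mean zero given $P_{S_b}z$. Rotation invariance gives
$$\mathbb E_\gamma[\sigma_bh]=\frac kn\operatorname{cov}_\gamma(\sigma_b,\|z\|^2).$$
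The function $\sigma_b$ is nondecreasing in $\|z\|$. It equals $-1$ below the first quartile of $\|z\|$ and $1$ above the third. Writing the covariance with two independent copies shows that it is at least one eighth of the interquartile range of $\|z\|^2$. This range is positive for each $n$, so the central limit theorem shows that it is at least $c\sqrt n$. Cauchy–Schwarz now gives
$$\mathbb E_\gamma\operatorname{var}_\gamma[\sigma_b\,|\,P_{S_b}z]\ge ck/n.$$

We have $\beta_b=1$ on a set of measure at least $q_b/2$, and $s\mapsto\sqrt{1+s/2}$ has derivative at least $24^{-1/2}$ on $[-1,1]$. Thus
$$\mathcal V_{F_b}(\mathbb R^{n_b}\oplus S_b)\ge cq_b(1-\dim S_b/n_b).$$
The quantity $1-\mathcal V$ is multiplicative over the blocks, and $\sum_bq_b\le1$. Hence
$$\mathcal V_F(S')\ge1-\exp\Big(-c\sum_bq_b\Big(1-\frac{\dim S_b}{n_b}\Big)\Big)\ge c'\sum_bq_b\Big(1-\frac{\dim S_b}{n_b}\Big)$$
for a universal $c'>0$. By (13), $\mathbb E\,\mathcal V_F(S')\ge c$. Then (11) gives $\mathfrak R\ge c\sum_J\sqrt{\theta_j/m}$.

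The same argument applies to $J=\{1\}$. There is then one block, with $q_b=1$. We omit $y_b$, set $\beta_b=1$, and charge $t$ to the index $2$, using $\lambda_2\ge1$.

For $\lambda_j\ge1/m$ we have $\sqrt{\theta_j/m}=\min\{1,\omega(\lambda_j)\}$. Optimizing over $J$ therefore gives
$$\mathfrak R\ge c\min\Big\{1,\sum_{j\text{ odd},\ \lambda_j\ge1/m}\omega(\lambda_j)\Big\}.\tag{14}$$
Since $\omega(\lambda_j)$ is nonincreasing in $j$, its sum over all indices is at most twice its sum over the odd ones. Combining (9), (12) and (14) proves $\mathfrak R\ge c\,\varepsilon$. ∎
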